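# How to certify a flow map: Polynomial error bounds for self-distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

A flow map turns noise into data with one network evaluation, and self-distillation trains it without a teacher. The known guarantees for Lagrangian self-distillation multiply the training loss by a factor exponential in the Lipschitz constant of the network. We replace this factor by a polynomial. For a Gaussian base, we bound the squared Wasserstein error of the one-step model by the excess loss times a polynomial in the dimension, the scale of the data, and the first two spatial derivatives of the network. For a truncated error, the bound holds for every target with finite variance, and the network needs to be regular only near typical trajectories. The proof uses the fact that the probability flow cannot contract quickly, so that the Jacobian of the learned map controls the growth of errors. We also obtain polynomial guarantees for progressive self-distillation and in total variation. An explicit example shows that our dependence on the second derivative is optimal, and that without it no polynomial bound holds.

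## 1 Introduction

Flows and diffusions generate samples by integrating a learned differential equation (Song et al., 2021; Lipman et al., 2023; Albergo and Vanden-Eijnden, 2023). Consistency models and flow maps avoid the integration by learning the solution operator (Song et al., 2023; Boffi et al., 2024). Boffi et al. (2025) organize their direct training into Lagrangian, Eulerian, and progressive self-distillation (LSD, ESD, PSD), and find that LSD performs best. Their guarantee for it reads

$$
\mathsf W_2^2(\hat\rho_1,\rho_1)\le 4e^{1+2\hat L}\,\varepsilon, \tag{1}
$$

where $\varepsilon$ is the loss and $\hat L$ is the Lipschitz constant of the learned velocity. To certify a model with (1), the loss must be exponentially small in $\hat L$. Is such accuracy really needed? Our answer is the following.

> *For a smooth network, a polynomially small self-distillation loss guarantees accurate one-step generation.*

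The exponential comes from Grönwall's inequality, which lets an error grow at the worst rate at every instant. Later analyses reduce the exponent by localizing the Lipschitz constant, or by assuming that the network is as regular as the true drift (Section 4). They retain the exponential dependence.

Our starting point is that a flow map carries more information than a velocity field. Its Jacobian records how much a perturbation of the *initial* point grows. An error introduced *later* can grow much more only if the flow has contracted in the meantime, and a Gaussian interpolant never contracts faster than its noise level. We show that a small loss transfers these facts to the learned model. This gives three contributions.

1. **Polynomial Wasserstein bounds.** We replace the exponential in (1) by a polynomial and keep the linear dependence on the loss (Theorem 2.4). We assume no Lipschitz bound on the true drift, no accuracy of the learned Jacobian, and no invertibility of the model.
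2. **Other objectives and metrics.** We prove a polynomial bound for PSD with midpoint splits (Theorem 2.5), a method that Boffi et al. (2025) leave without a guarantee. We also treat the time-averaged loss and the total variation distance (Section 3).
3. **Sharpness.** Our constant is quadratic in the bound on the second derivative. No smaller power is possible, even for a Gaussian target (Proposition 5.1).

## 2 Theoretical framework

Norms of matrices and second derivatives are operator norms, and $B(x,r)$ is a closed ball. The letter $C$ denotes a universal constant that may change between occurrences.

### 2.1 Stochastic interpolants and flow maps

**Interpolants.** Let $\rho_1$ be any probability measure on $\mathbb R^d$ with finite second moment. Draw $x_0\sim\rho_0=\mathsf N(0,\mathrm{Id})$ and $x_1\sim\rho_1$ independently, and set

$$
I_t=\alpha_tx_0+\beta_tx_1,\qquad \rho_t=\mathsf{Law}(I_t),\qquad b_t(x)=\mathbb E[\dot I_t\mid I_t=x].
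$$

We take $\alpha,\beta\in C^1([0,1])$ with $\alpha_0=\beta_1=1$, $\alpha_1=\beta_0=0$, $\dot\alpha\le0\le\dot\beta$, and $\alpha_t\ge1-t$. The linear and trigonometric interpolants both qualify.

The solution of $\dot y_t=b_t(y_t)$ with $y_0\sim\rho_0$ exists almost surely on $[0,1]$ and satisfies $y_t\sim\rho_t$ (Appendix A). The flow map is defined by $X_{s,t}(y_s)=y_t$.

**Learning.** A model is a $C^2$ function $\hat v_{s,t}(x)$ of $0\le s\le t\le1$ and $x\in\mathbb R^d$. We write

$$
\hat X_{s,t}(x)=x+(t-s)\hat v_{s,t}(x),\qquad u_t=\hat v_{t,t},\qquad \hat\rho_1=\hat X_{0,1}\sharp\rho_0 .
$$

The flow matching loss exceeds its minimum value by

$$
\mathcal E_b=\int_0^1\mathbb E|u_t(I_t)-b_t(I_t)|^2dt .
$$

The LSD loss at starting time $s$, and the corresponding excess loss, are

$$
\mathcal L^s_{\mathsf{LSD}}=\int_s^1\mathbb E\big|\partial_t\hat X_{s,t}(I_s)-u_t(\hat X_{s,t}(I_s))\big|^2dt,
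\qquad \varepsilon_s=\mathcal E_b+\mathcal L^s_{\mathsf{LSD}} .
$$

**The known bound.** Boffi et al. (2025, Proposition 2.4) state (1) with the loss averaged over $s$. The underlying Grönwall argument uses the starting time $s=0$ and proves (1) with $\varepsilon=\varepsilon_0$. This reading is necessary, because the average alone does not control $\hat X_{0,1}$ (Section 5). We take it as our baseline and return to the average in Section 3.

### 2.2 Two properties of the interpolant

The first property is classical. The true flow may expand at any rate, but its contraction is limited by the noise schedule.

**Lemma 2.1 (Limited contraction).** *For $t<1$ and all $x,z\in\mathbb R^d$,*

$$
z\cdot\nabla b_t(x)z\ge\frac{\dot\alpha_t}{\alpha_t}|z|^2,\qquad
\log\frac{\rho_t(x+z)}{\rho_t(x)}\ge z\cdot\nabla\log\rho_t(x)-\frac{|z|^2}{2\alpha_t^2}. \tag{2}
$$

The losses measure function values, whereas we need Jacobians. The second property converts one into the other, with constants that do not depend on the target.

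**Lemma 2.2 (From values to Jacobians).** *Let $t<1$, let $0<\varrho\le\alpha_t$, and let $\phi\ge0$ be measurable. There is a measurable function $G\ge0$ with*

$$
\mathbb E\,G(I_t)^2\le Cd\varrho^{-2}\,\mathbb E\,\phi(I_t)^2
$$

*such that the following holds for every $x$, every closed convex set of matrices $\mathcal C$, and all $C^1$ vector fields $f,g$. If, on $B(x,\varrho)$, we have $|f-g|\le\phi$, $\nabla f\in\mathcal C$, and $\nabla g$ is $M$-Lipschitz, then*

$$
\operatorname{dist}(\nabla g(x),\mathcal C)\le M\varrho+G(x).
$$

### 2.3 Polynomial guarantees for self-distillation

Fix any $L\ge2$ and $H\ge1$. Call a vector field $g$ *regular at $x$* if

$$
\|\nabla g\|\le L\quad\text{and}\quad\|\nabla^2g\|\le H\qquad\text{on }B(x,1/H).
$$

Let $\mathcal R_s$ be the event that, for all $t\in[s,1]$, the field $\hat v_{s,t}$ is regular at $y_s$ and $u_t$ is regular at $y_t$. Put $p_s=\mathbb P(\mathcal R_s^c)$. For every model, $p_s\to0$ as $L,H\to\infty$. The model is *globally regular* if every $\hat v_{s,t}$ is regular at every point, in which case $p_s=0$.

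We measure one-step accuracy by $\mathsf W_2$ and by the truncated error

$$
\mathsf{err}=\mathbb E\big[1\wedge|\hat X_{0,1}(x_0)-X_{0,1}(x_0)|^2\big].
$$

The following condition is used only to remove the truncation.

**Assumption 2.3.** *For some $D\ge1$, there is a $D$-Lipschitz map $\Theta$ with $|X_{0,1}-\Theta|\le D$ almost everywhere.*

It holds for every target supported in a ball of radius $D$, and for the convolution of such a target with $\mathsf N(0,\sigma^2\mathrm{Id})$ when $\sigma\le D$. It also follows from the standing one-sided Lipschitz assumption of Boffi et al. (2025). Appendix A verifies these claims.

**Theorem 2.4 (Polynomial bounds for LSD).** *There is a universal constant $C_\star$ such that the following holds with*

$$
\Lambda=C_\star\,d\,H^2L^8\log^4L .
$$

*(i) For every target, every model, and every $s\in[0,1]$,*

$$
\mathbb E\Big[1\wedge\sup_{t\in[s,1]}|\hat X_{s,t}(I_s)-X_{s,t}(I_s)|^2\Big]\le\Lambda\varepsilon_s+p_s . \tag{3}
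$$

*(ii) If the model is globally regular, Assumption 2.3 holds, and $\Lambda\varepsilon_0\le1/2$, then*

$$
\mathsf W_2^2(\hat\rho_1,\rho_1)\le C(L+D)^2\,\Lambda\,\varepsilon_0 . \tag{4}
$$

When the diagonal constant $\hat L$ is comparable to $L$, the bound (4) improves on (1) once $L$ exceeds a multiple of $\log(2dHD)$. Beyond that point the gain is exponential. Part (i) applies even when $\hat L=\infty$.

The proof is in Appendix B, and its idea is short. An error made at time $t$ reaches time $1$ through the linearized flow $P_{t,1}=P_{0,1}P_{0,t}^{-1}$. Lemmas 2.1 and 2.2 give $\|P_{0,t}^{-1}\|\le CL$ along most trajectories. A second use of Lemma 2.2 shows that $P_{0,1}$ is comparable to $\nabla\hat X_{0,1}$, whose norm is at most $1+L$.

The same mechanism applies to progressive training. For a dyadic interval $U=[a,c]\subset[0,1]$ with midpoint $m$, let $r_U=\hat X_{a,c}-\hat X_{m,c}\circ\hat X_{a,m}$, and define

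$$
\mathcal L^{\mathsf{dy}}_{\mathsf{PSD}}=\sum_{k\ge0}(k+1)^2\,2^{-k}\sum_{|U|=2^{-k}}\frac{\mathbb E|r_U(I_a)|^2}{|U|^2}.
$$

This is the preconditioned midpoint loss on the dyadic grid, as in shortcut models (Frans et al., 2025). Here all levels are included, and level $k$ has weight $(k+1)^2$.

**Theorem 2.5 (Polynomial bounds for PSD).** *For every target and every globally regular model,*

$$
\mathsf{err}\le Cd\,H^2L^{61}\big(\mathcal E_b+\mathcal L^{\mathsf{dy}}_{\mathsf{PSD}}\big).
$$

*If Assumption 2.3 holds and the right side is at most $1/2$, then $\mathsf W_2^2(\hat\rho_1,\rho_1)$ is at most $C(L+D)^2$ times the right side.*

## 3 Algorithmic aspects

Our bounds involve only the values of the losses, so they are unaffected by the placement of stopgradients. We now relate them to other choices made in training.

**Temporal sampling.** Suppose that a fraction $\eta$ of the LSD samples is drawn with $s=0$. The excess objective is then at least $\eta\varepsilon_0$, and (4) is linear in it. With uniform sampling, the excess objective is $\varepsilon=\int_0^1\varepsilon_s\,ds$. Integrating (3) controls the error averaged over starting times at the same linear rate. For the one-step map, regularity in time is needed and the rate changes.

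**Proposition 3.1 (Time-averaged loss).** *Let the model be globally regular. Let $S\ge1$ satisfy $\mathbb E|\partial_s\hat X_{s,1}(I_s)|^2\le S^2$ and $L^2\,\mathbb E|\dot I_s|^2\le S^2$ for all $s$. Then*

$$
\mathsf{err}\le8(S\Lambda\varepsilon)^{2/3}.
$$

*If Assumption 2.3 holds and the right side is at most $1/2$, then $\mathsf W_2^2(\hat\rho_1,\rho_1)\le C(L+D)^2(S\Lambda\varepsilon)^{2/3}$.*

The exponent $2/3$ is optimal (Section 5).

**Steep networks.** A map onto well-separated modes must be steep somewhere. The bound (3) allows this on a set of small probability. Suppose that, for the choice $H=L$, we have $p_0\le(L_0/L)^\gamma$ for all $L\ge L_0\ge2$ and some $\gamma>0$. Since $\Lambda\le CdL^{11}$, balancing the two terms in (3) gives

$$
\mathsf{err}\le C\big(dL_0^{11}\varepsilon_0\big)^{\gamma/(\gamma+11)} .
$$

The same balance with a Grönwall factor $e^{2L}$ would give only a negative power of $\log(1/\varepsilon_0)$.

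**Total variation.** The LSD loss contains no spatial derivative or log-determinant. It nevertheless controls the generated law in a strong metric.

**Proposition 3.2 (Total variation bound).** *Let the model be globally regular. Suppose that translating $\rho_1$ by any vector $z$ changes it by at most $V|z|$ in total variation. Then*

$$
\mathsf{TV}(\hat\rho_1,\rho_1)\le Cd^{1/4}\big(V+dHL^2\big)^{1/2}(\Lambda\varepsilon_0)^{1/4}.
$$

**Eulerian training.** For ESD, a known argument already avoids the exponential (see Lyu et al., 2024; Ruscio et al., 2026). The derivative of $s\mapsto\hat X_{s,1}(y_s)$ is the Eulerian residual plus $\nabla\hat X_{s,1}(b_s-u_s)$, and one integrates this identity. The argument is specific to the Eulerian residual. Theorems 2.4 and 2.5 provide polynomial bounds for the other two families.

## 4 Related work

**Flow matching and diffusion models.** The Wasserstein bounds of Albergo and Vanden-Eijnden (2023) and Benton et al. (2024) are exponential in the Lipschitz constant of the learned drift. Benton et al. (2024) and Stéphanovitch (2026) control this factor for regular targets, provided that the learned drift shares the regularity of the true one.

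Huang et al. (2024) obtain total variation bounds for the probability flow by interpolating between the $L^2$ score error and second derivatives. We take the idea of such an interpolation from their work, and Proposition 3.2 matches their square-root dependence on the $L^2$ error. Their analysis uses the transport equation of the learned drift, which the law of a distilled map does not satisfy. Li, Di, and Gu (2024) and Zhou (2026) give examples in which an accurate drift yields an inaccurate sampler. Our example quantifies the role of the second derivative in such failures.

**Consistency models.** The closest results are the Lagrangian bounds of Boffi et al. (2024, 2025). Yakovlev (2026) studies the loss $\varepsilon_0$ for noisy low-dimensional data and replaces the global Lipschitz constant by a local one. His stability estimate still has an exponential factor, as does that of Li, Wan, and Zhu (2026).

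Wang et al. (2026) give finite-sample bounds for the Eulerian MeanFlow update, and note that averaging over times can hide an error at a prescribed time. A bound for discrete shortcut objectives appears in arXiv:2512.11831. It assumes a one-sided Lipschitz drift and contains an additive step-size term.

**Tools.** Lemma 2.1 follows from the conditional covariance identity of Hatsell and Nolte (1971). Mikulincer and Shenfeld (2023) and Gao et al. (2024) use bounds of this kind to study exact transport maps. Controlling an approximate orbit through its linearization is the method of shadowing theory (Pilyugin, 1999). Our contribution is to derive the required bound on the linearization from the training loss.

## 5 Worst-case examples

We test the hypotheses on the simplest problem. Take $\rho_1=\rho_0$, $\alpha_t=\cos(\pi t/2)$, and $\beta_t=\sin(\pi t/2)$. Then $\rho_t=\rho_0$, $b=0$, and $X_{s,t}$ is the identity, so Assumption 2.3 holds with $D=1$.

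**Second derivatives.** The following family is constructed in Appendix C.

**Proposition 5.1 (Sharpness).** *For every $n\ge1$, there is a globally regular model with*

$$
d=1200\,n(n+1),\qquad L\le Cn,\qquad H\le Cn2^n,\qquad \varepsilon_0\le Cn^24^{-n},
$$

*for which $\mathsf{err}\ge1/4$ and $\mathsf W_2^2(\hat\rho_1,\rho_1)\ge3n$.*

Along this family, $(dL)^kH^{2-\gamma}\varepsilon_0\to0$ for every fixed $k$ and $\gamma>0$. The factor $H^2$ in Theorem 2.4 therefore cannot be lowered at any polynomial cost in $d$ and $L$. In particular, it cannot be omitted.

**Time averaging.** Let $d=1$ and $\hat v_{s,t}(x)=a(1-s/\theta)_+^3$, with $a>0$ and $0<\theta\le1$. Then $\hat L=0$, $\varepsilon\le2a^2\theta$, and $\mathsf W_2^2=a^2$. Taking $a$ large and then $\theta$ small shows that (1) cannot hold for the averaged loss. Taking $a=\theta$ keeps $S$ bounded and gives $\mathsf W_2^2\ge(\varepsilon/2)^{2/3}$, which matches Proposition 3.1.

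**Large losses.** Let $d=1$ and $\hat v_{s,t}(x)=Lx+(e^{L(t-s)}-1)/(t-s)$. The Lagrangian residual at $s=0$ is $-L^2tx$, so $\varepsilon_0=2L^2+L^4/3$. The output has mean $e^L-1$. Hence (4) needs a smallness condition on the loss.

## 6 Conclusion

For smooth networks, the self-distillation loss controls the error of a flow map with a polynomial constant. The reason is that the learned map bounds the expansion of the flow, while the Gaussian noise bounds its contraction.

Unlike (1), our results use a Gaussian base with independent coupling, and they involve two spatial derivatives of the model on and off the diagonal. The power of $H$ is optimal, but we have not optimized the powers of $d$ and $L$. We also do not address whether a given architecture and optimizer reach the required loss.

## A Background on stochastic interpolants

**Proof of Lemma 2.1.** For $t<1$, the law of $x_1$ given $I_t=x$ is $\rho_1$ reweighted by the bounded factor $\exp(-|x-\beta_tx_1|^2/2\alpha_t^2)$. Eliminating $x_0$ from $\dot I_t$ and differentiating in $x$ gives

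$$
b_t(x)=\frac{\dot\alpha_t}{\alpha_t}x+c_t\,\mathbb E[x_1\mid I_t=x],\qquad
\nabla b_t(x)=\frac{\dot\alpha_t}{\alpha_t}\mathrm{Id}+\frac{c_t\beta_t}{\alpha_t^2}\operatorname{Cov}(x_1\mid I_t=x),
$$

where $c_t=\dot\beta_t-\dot\alpha_t\beta_t/\alpha_t\ge0$. This proves the first inequality. The function $\rho_t(x)e^{|x|^2/2\alpha_t^2}$ is a mixture of exponentials of linear functions, so its logarithm is convex. This proves the second. ∎

**Existence of the flow.** By dominated convergence, $b$ and $\nabla b$ are continuous on $[0,1)\times\mathbb R^d$. Differentiating $\mathbb E\varphi(I_t)$ for test functions $\varphi$ shows that $\partial_t\rho_t+\nabla\cdot(b_t\rho_t)=0$. Moreover, $\int_0^1\mathbb E|b_t(I_t)|^2dt\le\int_0^1\mathbb E|\dot I_t|^2dt<\infty$.

We use Ambrosio et al. (2008, Proposition 8.1.8). Suppose that a weakly continuous family of probability measures solves the continuity equation on $[0,T]$. Suppose also that the field is integrable against $\rho_t\,dt$, and is bounded and spatially Lipschitz on compact sets. Then almost every characteristic exists on $[0,T]$, and the flow transports $\rho_0$ to $\rho_t$.

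This applies for every $T<1$. Since $\mathbb E\int_0^1|\dot y_t|^2dt<\infty$, almost every path extends to an absolutely continuous path on $[0,1]$, and $y_1\sim\rho_1$.

**Targets satisfying Assumption 2.3.** If $\rho_1$ is supported in a ball of radius $D$, let $\Theta$ be the constant map to its center. If $b$ is one-sided Lipschitz with constant $\ell\ge0$, take $\Theta=X_{0,1}$ and $D=e^\ell$.

Finally, let $x_1=z+\sigma\xi$, where $|z-\bar z|\le D$ for a fixed $\bar z$, $0<\sigma\le D$, and $\xi$ is an independent standard Gaussian. With $a_t=(\alpha_t^2+\sigma^2\beta_t^2)^{1/2}$, Gaussian conditioning gives

$$
\frac{d}{dt}\frac{y_t}{a_t}=\Big(\frac{d}{dt}\frac{\beta_t}{a_t}\Big)\mathbb E[z\mid I_t=y_t].
$$

The ratio $\beta_t/a_t$ increases from $0$ to $1/\sigma$. Hence $|y_1-\sigma y_0-\bar z|\le D$, and we take $\Theta(x)=\sigma x+\bar z$.

## B Proofs

We may assume that the losses are finite. Throughout, we write

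$$
K=1+L,\qquad \tau=1-1/L,\qquad A_t=\nabla u_t(y_t),\qquad q_t=e^4\min\{L,(1-t)^{-1}\}.
$$

Direct integration gives

$$
\lambda:=\int_0^1q_t\,dt=e^4(1+\log L),\qquad \int_0^1q_t^2\,dt\le2e^8L . \tag{5}
$$

The *propagator* of a continuous matrix path $B_t$ is the solution of $\partial_tP_{s,t}=B_tP_{s,t}$ with $P_{s,s}=\mathrm{Id}$.

### B.1 Preliminary estimates

**Proof of Lemma 2.2.** We average over the half-ball on which the density cannot drop by more than a constant factor. Let $n=n(x)$ be the unit vector along $\nabla\rho_t(x)$, or a fixed unit vector if this gradient vanishes. Let $\xi\sim\rho_0$, and set

$$
h=\frac{\varrho}{3\sqrt d},\qquad \chi(\xi)=1\wedge(3\sqrt d-|\xi|)_+,\qquad
\mathcal H_x=\{\xi:\xi\cdot n>0,\ |\xi|\le3\sqrt d\}.
$$

The cutoff $\chi$ is $1$-Lipschitz and equals $1$ when $|\xi|\le2\sqrt d$. By symmetry, Cauchy–Schwarz, and Markov's inequality,

$$
\mathbb E[(\xi\cdot n)_+\chi(\xi)]\ge\frac1{\sqrt{2\pi}}-\frac12\,\mathbb P(|\xi|>2\sqrt d)^{1/2}\ge\frac1{\sqrt{2\pi}}-\frac14>\frac17 .
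$$

Let $k$ be the probability density proportional to $(\xi\cdot n)_+\chi(\xi)\rho_0(\xi)$. It is Lipschitz and compactly supported. For every unit vector $z$ and almost every $\xi$,

$$
|\partial_zk(\xi)|\le7\cdot\mathbf 1_{\mathcal H_x}(\xi)\,\big(1+|\xi\cdot n|+|\xi\cdot n||\xi\cdot z|\big)\rho_0(\xi).
$$

The factor in parentheses has $L^2(\rho_0)$ norm at most $2+\sqrt3<4$. Define

$$
G(x)=28h^{-1}\,\mathbb E\big[\mathbf 1_{\mathcal H_x}(\xi)\,\phi(x+h\xi)^2\big]^{1/2}.
$$

Let $\bar f$ and $\bar g$ be the averages of $\nabla f(x+h\xi)$ and $\nabla g(x+h\xi)$ under $k$. Then $\bar f\in\mathcal C$ by convexity, and $\|\nabla g(x)-\bar g\|\le M\varrho$. Integration by parts and Cauchy–Schwarz give

$$
|(\bar g-\bar f)z|=h^{-1}\Big|\int(g-f)(x+h\xi)\,\partial_zk(\xi)\,d\xi\Big|\le G(x).
$$

This proves the pointwise bound.

For $\xi\in\mathcal H_x$, we have $|h\xi|\le\alpha_t$ and $\xi\cdot\nabla\log\rho_t(x)\ge0$. Thus (2) gives $\rho_t(x)\le e^{1/2}\rho_t(x+h\xi)$. Insert this in $\int G^2\rho_t\,dx$, drop the indicator, and integrate first in $x$. The result is

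$$
\mathbb E\,G(I_t)^2\le28^2e^{1/2}h^{-2}\,\mathbb E\,\phi(I_t)^2 . \qquad∎
$$

We next show that the learned drift inherits the limited contraction of the true one.

**Lemma B.1 (Backward stability).** *There is an event $\Omega_b$ with $\mathbb P(\Omega_b^c)\le CdH^2L^2\mathcal E_b$ on which the following holds for all $0\le s\le T\le1$. Suppose that, for all $t\in[s,T]$, the field $u_t$ is regular at $y_t$ and the continuous path $B_t$ satisfies $\|B_t-A_t\|\le1$. Then the propagator of $B$ satisfies $\|P_{s,t}^{-1}\|\le q_t$ for $t\in[s,T]$.*

*Proof.* For $t\le\tau$ we have $\alpha_t\ge1/L$. Let $G_t$ be given by Lemma 2.2 with $\varrho=1/(HL)$ and $\phi=|u_t-b_t|$. Its explicit formula is jointly measurable in $(t,x)$. Set

$$
\Omega_b=\Big\{\int_0^\tau G_t(y_t)\,dt\le1\Big\}.
$$

Markov's inequality and Cauchy–Schwarz give the stated probability bound.

Apply the lemma with $f=b_t$, $g=u_t$, and $\mathcal C$ the set of matrices satisfying the first inequality in (2). For unit vectors $z$ and $t\in[s,T]$, we obtain

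$$
z\cdot B_tz\ge
\begin{cases}
\dot\alpha_t/\alpha_t-2-G_t(y_t), & t\le\tau,\\
-L-1, & t>\tau,
\end{cases}
$$

where the second case uses only $\|A_t\|\le L$. These are also lower bounds for $\frac{d}{dt}\log|P_{s,t}z|$. Integrating on $\Omega_b$ gives $|P_{s,t}z|\ge e^{-4}\alpha_{t\wedge\tau}\ge1/q_t$. ∎

The last preliminary step removes the truncation without a logarithmic loss.

**Lemma B.2 (Removing the truncation).** *If the model is globally regular, Assumption 2.3 holds, and $\mathsf{err}\le1/2$, then*

$$
\mathsf W_2^2(\hat\rho_1,\rho_1)\le\mathbb E|\hat X_{0,1}(x_0)-X_{0,1}(x_0)|^2\le C(L+D)^2\,\mathsf{err}.
$$

*Proof.* The first inequality holds because $X_{0,1}(x_0)\sim\rho_1$. Put $\Delta=\hat X_{0,1}-X_{0,1}$ and $\psi=(|\hat X_{0,1}-\Theta|-2D)_+$. The function $\psi$ is $(K+D)$-Lipschitz. Up to a null set, $\{\psi>0\}$ is contained in $\{|\Delta|>1\}$, which has probability at most $\mathsf{err}$.

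Since $\nabla\psi=0$ almost everywhere on $\{\psi=0\}$, the Gaussian Poincaré inequality and Cauchy–Schwarz give

$$
\mathbb E\psi^2\le\mathbb E|\nabla\psi|^2+(\mathbb E\psi)^2\le(K+D)^2\,\mathsf{err}+\mathsf{err}\cdot\mathbb E\psi^2 .
$$

Therefore $\mathbb E\psi^2\le2(K+D)^2\,\mathsf{err}$. Using $|\Delta|\le\psi+3D$ on $\{|\Delta|>1\}$, we conclude that

$$
\mathbb E|\Delta|^2\le\mathsf{err}+2\,\mathbb E\psi^2+18D^2\,\mathsf{err}\le C(L+D)^2\,\mathsf{err}. \qquad∎
$$

### B.2 Lagrangian self-distillation

**Proof of Theorem 2.4.** Fix $s$, and write $F_t=\hat X_{s,t}$ and $r_t=\partial_tF_t-u_t\circ F_t$. The error $\Delta_t=F_t(y_s)-y_t$ satisfies $\Delta_s=0$ and

$$
\dot\Delta_t=B_t\Delta_t+\omega_t, \tag{6}
$$

where

$$
B_t=\int_0^1\nabla u_t(y_t+\theta\Delta_t)\,d\theta,\qquad \omega_t=r_t(y_s)+u_t(y_t)-b_t(y_t).
$$

Let $Z=(\int_s^1|\omega_t|^2dt)^{1/2}$, so that $\mathbb EZ^2\le2\varepsilon_s$. Set

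$$
\delta=\frac1{4\lambda HK},\qquad \eta=\frac1{8\lambda L},\qquad M=3HL^2,\qquad \varrho=\frac\eta M,\qquad C_0=4\sqrt2\,e^4 .
$$

*Step 1: the good event.* First suppose that $s\le\tau$, so that $\varrho\le1/L\le\alpha_s$. Let $G$ be given by Lemma 2.2 at time $s$, with $\phi=\int_s^1|r_t|\,dt$. Note that $\mathbb E\phi(I_s)^2\le\varepsilon_s$. Define

$$
\Omega=\mathcal R_s\cap\Omega_b\cap\{G(y_s)\le\eta\}\cap\{C_0L^{3/2}Z<\delta\}.
$$

By Markov's inequality and (5), for $C_\star$ large enough,

$$
\mathbb P(\Omega^c)\le p_s+C\big(dH^2L^2+dM^2\eta^{-4}+L^3\delta^{-2}\big)\varepsilon_s\le p_s+\tfrac12\Lambda\varepsilon_s . \tag{7}
$$

We now work on $\Omega$. Let $T\le1$ be the largest time such that $|\Delta_t|\le\delta$ on $[s,T]$. In Steps 2 and 3, all times lie in $[s,T]$.

*Step 2: the integrated residual has a small Jacobian.* Define

$$
R_t(x)=\int_s^tr_a(x)\,da=F_t(x)-x-\int_s^tu_a(F_a(x))\,da . \tag{8}
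$$

On $B(y_s,\varrho)$ we have $\|\nabla F_a\|\le K$ and $\|\nabla^2F_a\|\le H$. Thus $F_a$ maps this ball into $B(y_a,\delta+K\varrho)\subset B(y_a,1/H)$, where the derivative bounds for $u_a$ hold. The chain rule in (8) gives

$$
\|\nabla^2R_t\|\le H+HK^2+LH\le M\qquad\text{on }B(y_s,\varrho).
$$

Also $|R_t|\le\phi$. Apply Lemma 2.2 with $f=0$, $g=R_t$, and $\mathcal C=\{0\}$. The same $G$ serves for every $t$, so

$$
\|\nabla R_t(y_s)\|\le2\eta . \tag{9}
$$

*Step 3: the learned Jacobian bounds the propagator.* Let $J_t=\nabla F_t(y_s)$ and $\hat A_t=\nabla u_t(F_t(y_s))$. Regularity gives

$$
\|B_t\|\le L,\qquad \|B_t-\hat A_t\|\le H\delta,\qquad \|B_t-A_t\|\le H\delta\le1 .
$$

Let $P_t=P_{s,t}$ be the propagator of $B$, and let $Q_t=P_t^{-1}$. Then $\dot Q_t=-Q_tB_t$, and $\|Q_t\|\le q_t$ by Lemma B.1. Differentiating (8) in $x$ shows that

$$
N_t:=J_t-\nabla R_t(y_s)=\mathrm{Id}+\int_s^t\hat A_aJ_a\,da .
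$$

Consequently,

$$
\frac{d}{dt}(Q_tN_t)=Q_t\big[(\hat A_t-B_t)J_t+B_t\nabla R_t(y_s)\big].
$$

Integrating and using (5) and (9), we find

$$
\|Q_tN_t-\mathrm{Id}\|\le\lambda(H\delta K+2L\eta)=\tfrac12 . \tag{10}
$$

Since $P_t=N_t(Q_tN_t)^{-1}$, it follows that $\|P_t\|\le2(K+1)\le4L$.

*Step 4: closing the estimate.* By (6), $\Delta_t=P_t\int_s^tQ_a\omega_a\,da$. Cauchy–Schwarz and (5) give

$$
|\Delta_t|\le4L\,(2e^8L)^{1/2}Z=C_0L^{3/2}Z<\delta\qquad(s\le t\le T). \tag{11}
$$

By continuity, $T=1$.

If $s>\tau$, take $\Omega=\mathcal R_s\cap\{C_0L^{3/2}Z<\delta\}$, which also satisfies (7). As long as $|\Delta_t|\le\delta$, we have $\|B_t\|\le L$. Since $1-s<1/L$, Grönwall's inequality gives $|\Delta_t|\le eZ$. So (11) again holds up to time $1$.

In both cases, the left side of (3) is at most

$$
C_0^2L^3\,\mathbb EZ^2+\mathbb P(\Omega^c)\le\Lambda\varepsilon_s+p_s .
$$

This proves (i). Part (ii) follows from (i) at $s=0$ and Lemma B.2. ∎

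**Proof of Proposition 3.1.** The derivative of $s\mapsto\hat X_{s,1}(y_s)$ is $(\partial_s\hat X_{s,1}+\nabla\hat X_{s,1}b_s)(y_s)$. Its $L^2$ norm is at most $S+KS/L\le3S$. Hence $\mathbb E|\hat X_{s,1}(y_s)-\hat X_{0,1}(y_0)|^2\le9S^2s^2$, and (3) yields

$$
\mathsf{err}\le2\Lambda\varepsilon_s+18S^2s^2 .
$$

Averaging over $s\in[0,\theta]$ gives $\mathsf{err}\le2\Lambda\varepsilon/\theta+6S^2\theta^2$ for $0<\theta\le1$. Choose $\theta=(\Lambda\varepsilon/S^2)^{1/3}$, or let $\theta\to0$ if $\varepsilon=0$. If this choice exceeds $1$, the claim is trivial. Lemma B.2 gives the Wasserstein bound. ∎

**Proof of Proposition 3.2.** We may assume $0<\Lambda\varepsilon_0\le1$. Let $F=\hat X_{0,1}$, and use the notation of the proof of Theorem 2.4 with $s=0$. On $\Omega$, (9) and (10) give

$$
\|Q_1J_1-\mathrm{Id}\|\le\tfrac12+2\eta q_1\le\tfrac34 .
$$

Hence $\|\nabla F(y_0)^{-1}\|\le\kappa:=4e^4L$ on $\Omega$.

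Let $\sigma(x)$ be the least singular value of $\nabla F(x)$, and set $\chi=1\wedge(2\kappa\sigma-1)_+$. This cutoff is $2\kappa H$-Lipschitz, and $\chi(y_0)=1$ on $\Omega$. Put $\mu=F\sharp(\chi\rho_0)$. By (7), $\hat\rho_1-\mu$ is a nonnegative measure of mass at most $\Lambda\varepsilon_0$.

For a unit vector $z$, let $Y=\chi\,(\nabla F)^{-1}z$, extended by zero where $\chi=0$. This field is Lipschitz, with $|Y|\le2\kappa$ and $\|\nabla Y\|\le8\kappa^2H$ almost everywhere. For any test function $\varphi$, Gaussian integration by parts gives

$$
\Big|\int\partial_z\varphi\,d\mu\Big|=\big|\mathbb E[\nabla(\varphi\circ F)\cdot Y]\big|=\big|\mathbb E[\varphi(F)(x_0\cdot Y-\nabla\cdot Y)]\big|\le CdHL^2\|\varphi\|_\infty ,
$$

where all functions are evaluated at $x_0$. So a translation of length $r$ changes $\mu$ by at most $CdHL^2r$ in total variation.

Let $W=\sqrt d\,(V+dHL^2)$ and $0<h\le1$. Convolution with $\mathsf N(0,h^2\mathrm{Id})$ changes $\rho_1$ by at most $Wh$, and changes $\hat\rho_1$ by at most $CWh+2\Lambda\varepsilon_0$. The two convolved laws differ by at most

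$$
\mathbb E\big[1\wedge h^{-1}|F(y_0)-y_1|\big]\le h^{-1}\sqrt{\Lambda\varepsilon_0}.
$$

Add the three bounds and choose $h=W^{-1/2}(\Lambda\varepsilon_0)^{1/4}$. ∎

### B.3 Progressive self-distillation

**Proof of Theorem 2.5.** Write $\bar\varepsilon=\mathcal E_b+\mathcal L^{\mathsf{dy}}_{\mathsf{PSD}}$, and let $P_{s,t}$ now be the propagator of $A_t$. For a dyadic interval $U=[a,c]$, let $U_1$ and $U_2$ be its left and right halves, and put

$$
F_U=\hat X_{a,c},\qquad P_U=P_{a,c},\qquad \Delta_U=F_U(y_a)-y_c,\qquad \Xi_U=\nabla F_U(y_a)-P_U .
$$

Define

$$
Z=\sum_U|r_U(y_a)|+\int_0^1|u_t(y_t)-b_t(y_t)|\,dt,
$$

where the sum is over all dyadic intervals. Apply Minkowski's inequality, and then Cauchy–Schwarz within each level and across levels. This gives $\mathbb EZ^2\le(1+\pi^2/6)\bar\varepsilon\le3\bar\varepsilon$.

Choose $n$ with $L\le2^n<2L$. Call the dyadic intervals of length at least $2^{-n}$ *nodes*, and those of length exactly $2^{-n}$ *leaves*. There are fewer than $4L$ nodes, and each has $\alpha_a\ge1/(2L)$.

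*Step 1: short intervals.* For every dyadic $U$ with midpoint $m$,

$$
\Delta_U=r_U(y_a)+F_{U_2}(y_m+\Delta_{U_1})-F_{U_2}(y_m)+\Delta_{U_2}. \tag{12}
$$

Therefore $|\Delta_U|\le|r_U(y_a)|+(1+L|U|/2)|\Delta_{U_1}|+|\Delta_{U_2}|$. Iterate this inequality from a leaf $U$ down to level $k$. Every coefficient is at most $\prod_{j\ge1}(1+2^{-j})<3$.

The terminal intervals $U'=[a',c']$ satisfy

$$
\Delta_{U'}=\int_{U'}\big(\hat v_{a',c'}(y_{a'})-b_t(y_t)\big)dt .
$$

By uniform continuity along the path, the upper limit of $\sum_{U'}|\Delta_{U'}|$ as $k\to\infty$ is at most $\int_U|u_t-b_t|(y_t)\,dt$. Thus $|\Delta_U|\le3Z$ for every leaf.

Let $\Phi_U$ be the flow of $u$ across a leaf $U$. Since $L|U|\le1$, Grönwall's inequality shows that its trajectory from $y_a$ stays within $3Z$ of $y_t$. By Duhamel's formula, the propagators of $\nabla u$ along two paths at distance at most $r$ differ by at most $3Hr$. Hence $\nabla\Phi_U$ is $9H$-Lipschitz, and

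$$
\|\nabla\Phi_U(y_a)-P_U\|\le9HZ . \tag{13}
$$

*Step 2: the good event.* Set $\Gamma=4e^4L^3$ and $\zeta=1/(12L\Gamma^2)$. Let $g_U=F_U-\Phi_U$ for leaves and $g_U=r_U$ for the other nodes. In both cases $|g_U(y_a)|\le6Z$, and $\nabla g_U$ is Lipschitz with constant $M=4HL^2$.

Let $\Omega$ be the part of $\Omega_b$ on which

$$
HKZ\le\zeta^3\qquad\text{and}\qquad\|\nabla g_U(y_a)\|\le\zeta^2\ \text{ for every node }U .
$$

Apply Lemma 2.2 at time $a$ with $f=0$, $g=g_U$, $\phi=|g_U|$, $\mathcal C=\{0\}$, and $\varrho=\zeta^2/(2M)$. Markov's inequality and a union bound give

$$
\mathbb P(\Omega^c)\le C\big(dH^2L^2+H^2L^2\zeta^{-6}+LdM^2\zeta^{-8}\big)\bar\varepsilon\le CdH^2L^{61}\bar\varepsilon .
$$

*Step 3: induction over scales.* Work on $\Omega$ and set $\delta=Z/\zeta$, so that $HK\delta\le\zeta^2$. We claim that every node satisfies

$$
|\Delta_U|\le\delta,\qquad\|\Xi_U\|\le\zeta . \tag{14}
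$$

For a leaf, put $\omega_U=\Delta_U$ and $E_U=\Xi_U$. For any other node, define $\omega_U$ and $E_U$ by

$$
\Delta_U=P_{U_2}\Delta_{U_1}+\Delta_{U_2}+\omega_U,\qquad
\Xi_U=P_{U_2}\Xi_{U_1}+\Xi_{U_2}P_{U_1}+E_U . \tag{15}
$$

For leaves, Step 1 and (13) give

$$
|\omega_U|\le3\zeta\delta,\qquad\|E_U\|\le3\zeta^2, \tag{16}
$$

and (14) follows.

The bounds (16) also hold for any node whose two halves satisfy (14). Indeed, Taylor's formula in (12) gives $|\omega_U|\le Z+\zeta\delta+H\delta^2\le3\zeta\delta$. The chain rule gives

$$
E_U=\nabla r_U(y_a)+\Xi_{U_2}\Xi_{U_1}+\big[\nabla F_{U_2}(y_m+\Delta_{U_1})-\nabla F_{U_2}(y_m)\big]\nabla F_{U_1}(y_a),
$$

whose norm is at most $2\zeta^2+HK\delta\le3\zeta^2$.

Now let $U=[a,c]$ be a node that is not a leaf, and suppose that (14) holds for all nodes strictly inside it. Then $\|P_U\|\le(K+1)^2\le4L^2$. For $t\in U$, we have $P_{t,c}=P_UP_{a,t}^{-1}$ and $P_{a,t}=P_{t,c}^{-1}P_U$. By Lemma B.1, both matrices have norm at most $\Gamma$.

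Expanding (15) over all nodes $U'=[a',c']\subseteq U$ gives

$$
\Delta_U=\sum_{U'}P_{c',c}\,\omega_{U'},\qquad \Xi_U=\sum_{U'}P_{c',c}\,E_{U'}\,P_{a,a'} .
$$

By (16), $|\Delta_U|\le12L\Gamma\zeta\delta\le\delta$ and $\|\Xi_U\|\le12L\Gamma^2\zeta^2=\zeta$. This proves (14).

Taking $U=[0,1]$, we obtain

$$
\mathsf{err}\le\zeta^{-2}\,\mathbb EZ^2+\mathbb P(\Omega^c)\le CdH^2L^{61}\bar\varepsilon .
$$

Lemma B.2 gives the Wasserstein bound. ∎

## C Further details on the worst-case example

**Proof of Proposition 5.1.** The model writes a fine periodic pattern into one block of coordinates. This pattern triggers a pattern of twice the wavelength in the next block, and so on. Gaussian samples rarely contain a trigger, so the later stages contribute very little to the loss.

*Construction.* Split the coordinates into blocks $\mathcal B_0,\dots,\mathcal B_n$ of size $m=1200n$, and let $\delta_k=2^{k-n-2}$. Fix a smooth nondecreasing function $\vartheta$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Set $\vartheta_k(t)=\vartheta((n+1)t-k)$, and define

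$$
\Sigma_k(x)=\frac1m\sum_{i\in\mathcal B_k}\cos\frac{x^i}{\delta_k},\qquad
g_0=1,\qquad g_k=\vartheta\Big(\frac{\Sigma_{k-1}-0.06}{0.09}\Big)\quad(k\ge1).
$$

Let $\psi_a$ be the time-$a$ flow of $\dot z=-\sin z$. For $i\in\mathcal B_k$, put

$$
F_t(x)^i=\delta_k\,\psi_{\vartheta_k(t)}(x^i/\delta_k),\qquad
u_t(x)^i=-\dot\vartheta_k(t)\,g_k(x)\,\delta_k\sin(x^i/\delta_k).
$$

Finally, set $\bar v_t=t^{-1}\int_0^t\partial_aF_a\,da$, extended smoothly by $\bar v_0=0$, and define $\hat v_{s,t}=\bar v_t-\bar v_s+u_s$. Since $u_0=0$, we have $\hat v_{t,t}=u_t$ and $\hat X_{0,t}=F_t$.

*Regularity.* The gates satisfy $|\nabla g_k|\le C/(\delta_k\sqrt m)$ and $\|\nabla^2g_k\|\le C/(m\delta_k^2)$. The field $(\delta_k\sin(x^i/\delta_k))_{i\in\mathcal B_k}$ has norm at most $\delta_k\sqrt m$, and its first two derivatives have norms at most $1$ and $1/\delta_k$. At most one $\dot\vartheta_k$ is nonzero at a time, and $\dot\vartheta_k\le Cn$. The product rule gives

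$$
\|\nabla u_t\|\le Cn,\qquad\|\nabla^2u_t\|\le Cn2^n .
$$

The same bounds hold for $\partial_tF_t$, because it acts coordinatewise and $\psi_a',\psi_a''$ are bounded for $a\in[0,1]$. They therefore hold for $\hat v_{s,t}$.

*The triggers.* Let $\xi\sim\mathsf N(0,1)$ and $z=\xi/\delta_k$. Since $\delta_k\le1/4$, we have $0<\mathbb E\cos z\le e^{-8}$ and $\mathbb E\sin^2z\ge(1-e^{-32})/2$. The function $a\mapsto\cos\psi_a(z)$ solves $\dot c=1-c^2$. With $\nu=\tanh1$, this gives

$$
\cos\psi_1(z)=\frac{\cos z+\nu}{1+\nu\cos z}\ge\cos z+\frac{\nu}{1+\nu}\sin^2z .
$$

Hence $\mathbb E\Sigma_k(x_0)<0.01$ and $\mathbb E\Sigma_k(F_1(x_0))>0.21$. Both statistics are averages of $m$ independent variables in $[-1,1]$. Since $e^{-m/800}\le4^{-n}$, Hoeffding's inequality gives

$$
\mathbb P\big(\Sigma_k(x_0)>0.06\big)\le4^{-n},\qquad
\mathbb P\big(\Sigma_k(F_1(x_0))<0.15\big)\le4^{-n}. \tag{17}
$$

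*The loss.* Recall that $b=0$ and $I_t\sim\rho_0$. For $k\ge1$, (17) shows that $g_k(I_t)=0$ except with probability $4^{-n}$.

The Lagrangian residual in block $k$ has norm at most $\dot\vartheta_k\delta_k\sqrt m\,|1-g_k(F_t(x_0))|$, which is zero for $k=0$. For $k\ge1$, block $k-1$ has reached its final position whenever $\dot\vartheta_k(t)\ne0$. By (17), the residual then vanishes except with probability $4^{-n}$. Since $\int_0^1\dot\vartheta_k^2\,dt\le Cn$,

$$
\varepsilon_0\le Cnm\Big(\delta_0^2+4^{-n}\sum_{k=1}^n\delta_k^2\Big)\le Cn^24^{-n}.
$$

*The error.* The function $\Sigma_n$ is $(4/\sqrt m)$-Lipschitz, and its means under $\hat\rho_1$ and $\rho_1$ differ by at least $0.2$. Therefore

$$
\mathsf W_2(\hat\rho_1,\rho_1)\ge0.05\sqrt m=\sqrt{3n}.
$$

By (17), with probability at least $1/2$ we also have $\Sigma_n(F_1(x_0))-\Sigma_n(x_0)\ge0.09$. On this event $|F_1(x_0)-x_0|\ge0.09\sqrt m/4>3/4$, so $\mathsf{err}\ge1/4$. ∎
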